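# Iterative Markovian Fitting and Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridges (SBs) can be computed by two alternating projection schemes, Iterative Proportional Fitting (IPF) and Iterative Markovian Fitting (IMF). The two are regarded as dual, and both can become very slow when the noise variance $\varepsilon$ is small. We ask which features of the data slow each of them down, and find that the answer is topological. For arbitrary compactly supported marginals in $\mathbb R^d$, we show that the derivative of IMF at the SB is a compact self-adjoint operator whose top eigenvalue determines the worst-case asymptotic rate of the nonlinear iteration. We then compute the exponential order of all its spectral gaps. The $j$-th gap is $\exp(-(\ell_j+o(1))/\varepsilon)$, where $\ell_j$ is the length of the $j$-th longest bar in the degree-one persistent homology of the large deviation rate function of the SB marginals. The same formula holds for IPF in degree zero. Thus clusters slow down IPF and loops slow down IMF. In particular, IMF has no exponentially slow mode in dimension one, or when one marginal has convex support.

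## 1 Introduction

The Schrödinger Bridge (SB) between two distributions is the path measure with these end marginals that is closest in relative entropy to a reference diffusion (Léonard, 2014). Its classical solver is Iterative Proportional Fitting (IPF), also called the Sinkhorn algorithm, which enforces the two marginal constraints in turn. Shi et al. (2023) and Peluchetti (2023) introduced Iterative Markovian Fitting (IMF), which keeps both marginals fixed and alternately restores the Markov property and the reference bridges.

Shi et al. (2023) present IMF as a dual of IPF. They observe that small noise makes the problem harder, and they propose a closer comparison of the two approaches as future work. Rates for IMF have since been obtained for log-concave or weakly log-concave marginals and large time horizons (Gentiloni Silveri et al., 2025), and on finite state spaces (Sokolov and Korotin, 2025). These are upper bounds, and they do not identify what makes an instance hard. This leaves a basic question: *are the two dual algorithms slow on the same data, and if not, what does each of them detect?*

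| | Linearization acts on | Slow modes | Gap exponents are bar lengths of |
|---|---|---|---|
| IPF | functions $f(x_0)$, modulo constants | clusters | $\mathrm H_0(\{\Lambda<\lambda\})$ |
| IMF | functions $h(x_0,x_1)$, modulo $f(x_0)+g(x_1)$ | loops | $\mathrm H_1(\{\Lambda<\lambda\})$ |

*Table 1: The two algorithms detect consecutive homology groups of one function $\Lambda$ (Theorem 5).*

We make three contributions. First, we linearize IMF at the SB and show that the linearization gives the exact worst-case asymptotic rate over all initial couplings. Second, we determine the small-noise exponent of every spectral gap of IMF and IPF, as summarized in Table 1. The marginals need only be compactly supported: they may be discrete, singular or smooth. Third, we compute these exponents in several settings, and find that either algorithm can be exponentially slower than the other.

**Notations.** The marginals $\mu,\nu$ have compact supports $\mathsf X,\mathsf Y\subset\mathbb R^d$, contained in a closed ball $\mathsf D$ of diameter $D$. The reference $\mathbb Q$ is Brownian motion on $[0,1]$ with variance $\varepsilon$ per unit time. For a coupling $\pi$ of $\mu$ and $\nu$, the corresponding mixture of Brownian bridges is $\pi\mathbb Q_{|0,1}$. The canonical process is $(X_t)$. We write $\mathbb E$ for expectation under the SB and $\mathbb E^{x,y}$ for expectation under the bridge from $x$ to $y$. Homology has real coefficients. We set
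$$\Box h(x,x';y,y')=h(x,y)-h(x,y')-h(x',y)+h(x',y').$$

## 2 Iterative Solvers for Schrödinger Bridges

### 2.1 Schrödinger Bridges at Small Noise

The SB is the Markov measure $\mathbb P^\star=\pi^\star\mathbb Q_{|0,1}$, where
$$\pi^\star=e^{-I_\varepsilon/\varepsilon}\,\mu\otimes\nu,\qquad I_\varepsilon(x,y)=\tfrac12|x-y|^2-\varphi_\varepsilon(x)-\psi_\varepsilon(y).$$
We normalize the potentials by $\int\varphi_\varepsilon\,d\mu=\int\psi_\varepsilon\,d\nu$. They are $D$-Lipschitz and uniformly bounded, so every sequence $\varepsilon\to0$ has a subsequence along which they converge uniformly on the supports to Kantorovich potentials $(\varphi,\psi)$; see Nutz and Wiesel (2022).

**All limits $\varepsilon\to0$ below are taken along such a sequence.** No subsequence is needed if the Kantorovich potentials are unique up to a constant, or if $\mu=\nu$. By Laplace's method, the function $I(x,y)=\frac12|x-y|^2-\varphi(x)-\psi(y)$ satisfies
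$$\min_{y'\in\mathsf Y}I(x,y')=\min_{x'\in\mathsf X}I(x',y)=0\qquad(x\in\mathsf X,\ y\in\mathsf Y).\tag{1}$$

### 2.2 Proportional and Markovian Fitting

**IPF.** Each half-step of IPF is a soft minimum, whose derivative at the solution is minus a conditional expectation. The derivative of a full step, modulo constants, is therefore
$$Kf=\mathbb E\big[\mathbb E[f(X_0)|X_1]\,\big|\,X_0\big],$$
acting on centered functions in $L^2(\mu)$. This operator is compact and positive semidefinite, and
$$\langle f,(1-K)f\rangle=\min_g\mathbb E|f(X_0)-g(X_1)|^2.\tag{2}$$
We write its eigenvalues, with multiplicity, as $1-\gamma^{\rm IPF}_1\ge1-\gamma^{\rm IPF}_2\ge\cdots$. Here and below, gaps whose index exceeds the dimension of the space are set to $1$.

**IMF.** Let $\Pi=\pi\mathbb Q_{|0,1}$ and $m^\pi_t(z)=\mathbb E_\Pi[X_1|X_t=z]\in\mathsf D$. The Markovian projection $\mathbb M$ of $\Pi$ is the law of
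$$dX_t=\frac{m_t^\pi(X_t)-X_t}{1-t}\,dt+\sqrt\varepsilon\,d\mathbf B_t,\qquad X_0\sim\mu.$$
It satisfies $\mathbb M_t=\Pi_t$ for all $t$, and the projection commutes with time reversal (Shi et al., 2023, Propositions 2 and 9). These facts need no regularity of $\mu,\nu$ here. Away from $t=1$ the drift is a bounded perturbation of a linear one, so Girsanov's theorem gives weak well-posedness. The marginals follow from Brunick and Shreve (2013). The reversal follows from Haussmann and Pardoux (1986), since $\Pi_t$ has a smooth positive density for $0<t<1$.

One IMF step maps $\pi$ to $\mathbb M_{0,1}$. We denote the iterates by $(\pi^n)_{n\ge0}$.

## 3 Linearized Iterative Markovian Fitting

Couplings near $\pi^\star$ have the form $(1+h)\pi^\star$, with $h$ in
$$\mathcal H=\{h\in L^2(\pi^\star):\ \mathbb E[h|X_0]=\mathbb E[h|X_1]=0\}.$$
The orthogonal complement $\mathcal H^\perp$ consists of the functions $f(x)+g(y)$. We write $(1+F(h))\pi^\star$ for the image of $(1+h)\pi^\star$ under one IMF step.

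**Proposition 1.** *For every $\varepsilon>0$ there is a compact self-adjoint operator $L$ on $\mathcal H$, with spectrum in $[0,1)$, and a constant $C$ such that*
$$\|F(h)-Lh\|_\infty\le C\|h\|_\infty^2\qquad\text{for }h\in\mathcal H,\ \|h\|_\infty\le\tfrac12.$$

We write the eigenvalues of $L$ as $1-\gamma^{\rm IMF}_1\ge1-\gamma_2^{\rm IMF}\ge\cdots$. The first one governs the nonlinear iteration from every starting point.

**Theorem 2.** *For every $\varepsilon>0$,*
$$\max_{\pi^0}\ \limsup_{n\to\infty}\ \mathrm{KL}(\pi^n|\pi^\star)^{1/n}=(1-\gamma_1^{\rm IMF})^2,$$
*where the maximum is over all couplings of $\mu$ and $\nu$.*

The operator $L$ involves the whole path, but its gaps can be estimated one time at a time. For $0<t<1$ and $h\in L^2(\pi^\star)$, define
$$\mathcal E_t(h)=\min_{f,g}\mathbb E\,|h(X_0,X_1)-f(X_0,X_t)-g(X_t,X_1)|^2,\qquad\mathcal E(h)=\sup_{0<t<1}\mathcal E_t(h).$$

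**Proposition 3.** *For every $h\in\mathcal H$,*
$$\mathcal E(h)\le\langle h,(1-L)h\rangle\le(1+4D^2/\varepsilon)\,\mathcal E(h).$$

So a perturbation decays slowly when it is nearly additive conditionally on the position at each time, yet far from additive globally. This is the difference between a closed and an exact one-form, and the next section makes the analogy quantitative.

## 4 Barcodes and Spectral Gaps

For $\zeta=(t,z)\in(0,1)\times\mathbb R^d$, let
$$a_\zeta(x)=\frac{|z-x|^2}{2t}-\varphi(x),\qquad b_\zeta(y)=\frac{|z-y|^2}{2(1-t)}-\psi(y).$$
Their sum is convex in $\zeta$, and completing the square gives
$$J_\zeta(x,y):=a_\zeta(x)+b_\zeta(y)=I(x,y)+\frac{|z-(1-t)x-ty|^2}{2t(1-t)}.\tag{3}$$

**Definition 4.** The *landscape* of the SB and its sublevel sets are
$$\Lambda(\zeta)=\min_{\mathsf X\times\mathsf Y}J_\zeta,\qquad\Omega_\lambda=\{\zeta\in(0,1)\times\mathbb R^d:\Lambda(\zeta)<\lambda\}.$$
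For $p\in\{0,1\}$, let $\ell_1^{(p)}\ge\ell_2^{(p)}\ge\cdots$ be the lengths of the finite bars of the persistence module $(\mathrm H_p(\Omega_\lambda))_\lambda$, padded with zeros.

The density of $\mathbb P^\star_t$ at $z$ is $\exp(-(\Lambda(t,z)+o(1))/\varepsilon)$. Hence $\Omega_\lambda$ is the part of space-time that the SB visits at cost less than $\lambda$. A bar is the range of levels over which a component ($p=0$) or a loop ($p=1$) survives. Lemma 9 shows that the bars are well defined. We can now state our main result.

**Theorem 5.** *For all compactly supported $\mu,\nu$ and every $j\ge1$,*
$$\lim_{\varepsilon\to0}-\varepsilon\log\gamma_j^{\rm IMF}=\ell_j^{(1)},\qquad\lim_{\varepsilon\to0}-\varepsilon\log\gamma_j^{\rm IPF}=\ell_j^{(0)}.$$

Together with Theorem 2, this gives
$$\max_{\pi^0}\ \limsup_{n\to\infty}\ \mathrm{KL}(\pi^n|\pi^\star)^{1/n}=1-\exp\big(-(\ell_1^{(1)}+o(1))/\varepsilon\big).$$
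The slowest mode of IMF is thus set by the most persistent loop. When the marginals coincide, the barcode is a standard object of topological data analysis.

**Corollary 6.** *Let $\mu=\nu$. In degree $p\in\{0,1\}$, the positive exponents in Theorem 5 are the numbers $2(r_+^2-r_-^2)$, where $(r_-,r_+)$ ranges over the finite degree-$p$ bars of the Čech filtration $(\{z:\operatorname{dist}(z,\mathsf X)<r\})_{r>0}$.*

The next two results exclude exponentially slow modes. The first makes no assumption on the other marginal, which may have any number of clusters and holes.

**Corollary 7.** *If $\mathsf X$ or $\mathsf Y$ is convex, then $\gamma_1^{\rm IMF}=e^{-o(1)/\varepsilon}$ and $\gamma_1^{\rm IPF}=e^{-o(1)/\varepsilon}$.*

**Corollary 8.** *If $d=1$, then $\gamma_1^{\rm IMF}=e^{-o(1)/\varepsilon}$ for all compactly supported $\mu,\nu$.*

## 5 Related Work

**Convergence of IMF.** Convergence was established by Peluchetti (2023) and Shi et al. (2023), and we reuse their Pythagorean argument in one step of Theorem 2. Gentiloni Silveri et al. (2025) prove contraction in relative entropy for a large horizon, which for a Brownian reference means large noise. Sokolov and Korotin (2025) treat finite state spaces in discrete time, with a rate expressed through the smallest probabilities in the model. Kholkin et al. (2024) analyze the bidirectional variant, in particular for Gaussians. To our knowledge, neither the exact rate for general compactly supported marginals nor a link with homology was known. At zero noise, Hertrich et al. (2025) show that disconnected supports can produce non-optimal fixed points of Rectified Flow. At positive noise, Theorem 5 shows that disconnected supports are neither necessary nor sufficient for exponentially small gaps.

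**Local rates for IPF.** The role of the second eigenvalue in the Sinkhorn iteration is classical (Soules, 1991; Knight, 2008). The degree-zero half of Theorem 5 is an instance of the familiar description of small eigenvalues by barrier heights (Holley et al., 1989). We include it for comparison; the new content is the degree-one half.

**Arrhenius laws for forms.** The model for our statement is the theorem of Le Peutrec et al. (2013, 2020), which expresses the exponentially small eigenvalues of Witten Laplacians through bar lengths. The operator $L$ is nonlocal and acts on functions of two endpoints, so their result does not apply to it, and our proof does not use it. The function $I$ is the large deviation rate of entropic transport studied by Bernton et al. (2022).

## 6 Examples

Table 2 lists all positive exponents in five examples.

| Marginals | IPF | IMF |
|---|---|---|
| $\mu=\nu$, support two points at distance $2R$ | $2R^2$ | none |
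| $\mu=\nu$, support a circle of radius $R$ | none | $2R^2$ |
| $\mu=\nu$, support a round sphere in $\mathbb R^3$ | none | none |
| $\mu=\nu$, support the vertices of a regular $N$-gon of circumradius $R$ | $2R^2\sin^2\frac\pi N$, $N-1$ times | $2R^2\cos^2\frac\pi N$ |
| $\mu,\nu$ uniform on $\{\pm Re_1\}$ and $\{\pm Re_2\}$ | none | $R^2$ |

*Table 2: Positive values of $\lim-\varepsilon\log\gamma_j$.*

**Self-transport.** The first four rows follow from Corollary 6. For the polygon, neighboring discs meet at radius $R\sin(\pi/N)$. This joins the components and creates one loop, which is filled at radius $R$. Thus IMF has the larger gap on a triangle and IPF has the larger gap for $N\ge5$, in both cases by an exponential factor.

**A loop in space-time.** In the last row $I\equiv0$ and $\pi^\star=\mu\otimes\nu$, so IPF terminates immediately. Neither support contains a loop, but the four segments joining them form one in space-time. By convexity and symmetry, the maximum of $J_\zeta$ over the four pairs is smallest at $\zeta=(\frac12,0)$, where it equals $R^2$. By Lemma 9, the loop dies at this level.

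## 7 Discussion

We have shown that the duality between IPF and IMF has a topological form: their slow modes are the degree-zero and degree-one persistent homology of a single landscape. Convexity of one support removes both obstructions, which distinguishes generation from a convex prior from transfer between two datasets.

The analysis has limitations. It concerns the exact iterations and compact supports, and it lets $n\to\infty$ before $\varepsilon\to0$. Theorem 2 is a worst case over initial couplings, and a particular initialization may avoid the slowest mode, for instance by symmetry. Finally, a zero exponent means a subexponential gap, not necessarily a polynomial one. Determining the prefactors is a natural next step.

## Outline of the Appendix

Appendix A proves the results of Section 3, at fixed noise. Appendix B replaces the landscape by a finite algebraic model. Appendix C compares this model with the two linearized algorithms and proves the results of Section 4.

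## A Proofs for Section 3

Fix $\varepsilon>0$ and $s\in(0,1)$. Constants may depend on $\varepsilon,s,\mu,\nu$, but not on the coupling or on the endpoints $(x,y)$.

### A.1 A density formula

Write $m^\star=m^{\pi^\star}$. Since $\mathbb P^\star$ is its own Markovian projection, the relation
$$\sqrt\varepsilon\,dW_t=dX_t-\frac{m^\star_t(X_t)-X_t}{1-t}\,dt$$
defines a $\mathbb P^\star$-Brownian motion $W$. For a coupling $\pi$, with $\Pi$ and $\mathbb M$ as in Section 2.2, set
$$\theta_t=\frac{X_1-m_t^\star(X_t)}{\sqrt\varepsilon(1-t)},\qquad\beta_t=\mathbb E_\Pi[\theta_t|X_t].$$
Both are bounded by $D/(\sqrt\varepsilon(1-s))$ on $[0,s]$. The process $W-\int\theta\,dt$ is a Brownian motion under each bridge, and $W-\int\beta\,dt$ is one under $\mathbb M$. A tilde denotes the corresponding object for the reversed path.

Let $q=d\Pi_s/d\mathbb P^\star_s$. Apply Girsanov's theorem forward on $[0,s]$ and backward on $[s,1]$, and glue at time $s$ using the Markov property of both measures. This gives $d\mathbb M/d\mathbb P^\star=e^S$, where
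$$S=\int_0^s\big(\beta_t\cdot dW_t-\tfrac12|\beta_t|^2dt\big)+\int_0^{1-s}\big(\tilde\beta_t\cdot d\tilde W_t-\tfrac12|\tilde\beta_t|^2dt\big)-\log q(X_s).\tag{4}$$
The next IMF coupling has density $\mathbb E^{x,y}e^S$ with respect to $\pi^\star$.

Both $\Pi_s$ and $\mathbb P_s^\star$ are mixtures of Gaussians with the same covariance and with centers in $\mathsf D$. Hence $|\log q(z)|\le C(1+|z|)$. As the integrands in (4) are bounded,
$$\mathbb E^{x,y}e^{p|S|}\le C_p\qquad\text{for all }p>0.\tag{5}$$
In particular, after one step the density of any coupling lies in $[1/C,C]$.

For $h\in\mathcal H$, put
$$v_t=\mathbb E[h|X_t],\qquad u_t=\mathbb E[h\theta_t|X_t],\qquad A_t=\mathbb E[\,|h|\,|X_t].$$
Then $|v_t|\le A_t$, and $|u_t|\le CA_t$ on $[0,s]$. If $\pi=(1+h)\pi^\star$, Bayes' rule gives
$$\beta_t=u_t/(1+v_t),\qquad q(X_s)=1+v_s.\tag{6}$$

### A.2 Proof of Propositions 1 and 3

**Expansion.** Let $S^{\rm lin}=\int_0^su\cdot dW+\int_0^{1-s}\tilde u\cdot d\tilde W-v_s$, and define
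$$Lh(x,y)=\mathbb E^{x,y}S^{\rm lin}=\mathbb E^{x,y}\Big[\int_0^su_t\cdot\theta_t\,dt+\int_0^{1-s}\tilde u_t\cdot\tilde\theta_t\,dt-v_s\Big].\tag{7}$$
The last expression is a bounded operator on $L^2(\pi^\star)$ and on $L^\infty(\pi^\star)$.

If $\|h\|_\infty\le\frac12$, then (6) and the Burkholder–Davis–Gundy inequality give
$$\mathbb E^{x,y}|S-S^{\rm lin}|\le C\|h\|_\infty^2,\qquad\mathbb E^{x,y}S^4\le C\|h\|_\infty^4.$$
The bound in Proposition 1 follows from these, (5), and $|e^S-1-S|\le S^2e^{|S|}$.

Bounded functions are dense in $\mathcal H$. Indeed, multiplication by $e^{-I_\varepsilon/\varepsilon}$ maps $\mathcal H$ isomorphically onto the doubly centered functions in $L^2(\mu\otimes\nu)$, which can be truncated and recentered. Since $L$ is the derivative of $F$ on bounded functions, it preserves $\mathcal H$ and does not depend on $s$.

**Compactness.** Let $0<\tau<\min(s,1-s)$ and $t\in[\tau,1-\tau]$. The law of $X_t$ under a bridge has a density $k_t(x,y,z)\le C_\tau e^{C_\tau|z|}$ with respect to $\mathbb P^\star_t$. This density is bounded in $L^2(\mathbb P^\star_t)$, uniformly in $x,y,t$, so
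$$\mathbb E^{x,y}A_t\le C_\tau\|h\|_2.\tag{8}$$
Moreover, the conditional law of $(X_0,X_1)$ given $X_t=z$ is $k_t(\cdot,\cdot,z)\pi^\star$. Removing the times in $[0,\tau]$ from both integrals in (7) therefore gives a decomposition
$$L=L_\tau+R_\tau,\tag{9}$$
where $L_\tau$ has a bounded kernel with respect to $\pi^\star$, and $R_\tau$ has norm at most $C\tau$ on both $L^2$ and $L^\infty$.

Hence $L$ is compact. Also, an eigenfunction with eigenvalue $\rho\neq0$ is bounded, since it equals $(\rho-R_\tau)^{-1}L_\tau h$ for small $\tau$.

**The quadratic form.** For $h,h'\in\mathcal H$, (7) gives the symmetric expression
$$\langle h',Lh\rangle=\int_0^s\mathbb E[u_t\cdot u'_t]\,dt+\int_0^{1-s}\mathbb E[\tilde u_t\cdot\tilde u_t']\,dt-\mathbb E[v_sv'_s].\tag{10}$$
The law of $X_1$ given $X_t=z$ is proportional to
$$\exp\big\{\big(\psi_\varepsilon(y)-|z-y|^2/(2(1-t))\big)/\varepsilon\big\}\,\nu(dy).$$
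Its logarithmic gradient in $z$ is $\theta_t/\sqrt\varepsilon$. By Itô's formula, first for bounded $h$ and then by density,
$$\mathbb E[h|X_0,X_s]=\int_0^sU_t\cdot dW_t,\qquad U_t=\mathbb E[h\theta_t|X_0,X_t],\qquad\mathbb E[U_t|X_t]=u_t.$$
Thus $\mathbb Ev_s^2\le\int_0^s\mathbb E|U_t|^2dt$, which tends to $0$ with $s$. Letting $s\to0$ in (10) shows $L\ge0$.

Since $X_0$ and $X_1$ are independent given $X_t$, we have $\mathcal E_t(h)=\mathbb E|h^{(t)}|^2$, where
$$h^{(t)}=h-\mathbb E[h|X_0,X_t]-\mathbb E[h|X_t,X_1]+v_t.$$
Expanding at $t=s$ gives
$$\mathcal E_s(h)=\|h\|_2^2-\int_0^s\mathbb E|U_t|^2dt-\int_0^{1-s}\mathbb E|\tilde U_t|^2dt+\mathbb Ev_s^2.$$
Combining this with (10),
$$\langle h,(1-L)h\rangle=\mathcal E_s(h)+\int_0^s\mathbb E|U_t-u_t|^2dt+\int_0^{1-s}\mathbb E|\tilde U_t-\tilde u_t|^2dt.$$
As $s$ is arbitrary, this proves the lower bound in Proposition 3.

For the upper bound take $s=\frac12$. Conditional independence gives $U_t-u_t=\mathbb E[h^{(t)}\theta_t|X_0,X_t]$. Hence $\mathbb E|U_t-u_t|^2\le(4D^2/\varepsilon)\mathcal E_t(h)$, and likewise for the reversed path.

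Finally, $Lh=h$ implies $\mathcal E_s(h)=0$. Conditionally on $X_s$, the law of $(X_0,X_1)$ is equivalent to $\mu\otimes\nu$, so $\Box h=0$ almost everywhere. Then $h\in\mathcal H^\perp$, that is, $h=0$. By compactness the spectrum lies in $[0,1)$. ∎

### A.3 Proof of Theorem 2

Take $s=\frac12$ and $\rho=1-\gamma_1^{\rm IMF}$. By (5), for $n\ge1$ we have $\pi^n=(1+h^n)\pi^\star$ with $1/C\le1+h^n\le C$. In particular, $\mathrm{KL}(\pi^n|\pi^\star)$ is comparable to $\|h^n\|_2^2$.

**Step 1: $h^n\to0$ in $L^2$.** Let $\Pi^n=\pi^n\mathbb Q_{|0,1}$, with Markovian projection $\mathbb M^n$. The variable $S$ has the same mean under these two measures. Indeed, they have the same marginals, and $\int\beta\cdot dW$ has the same mean as $\int|\beta|^2dt$ under each. Hence
$$\mathrm{KL}(\Pi^n|\mathbb M^n)=\mathrm{KL}(\pi^n|\pi^\star)-\mathrm{KL}(\mathbb M^n|\mathbb P^\star)\le\mathrm{KL}(\pi^n|\pi^\star)-\mathrm{KL}(\pi^{n+1}|\pi^\star).$$
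The right side is summable, so it tends to $0$.

Consider the law of $(X_0,X_s,X_1)$. Its density relative to $\mathbb P^\star$ is $1+h^n(x,y)$ under $\Pi^n$, and a product $f_n(x,z)g_n(z,y)$ of positive functions under $\mathbb M^n$. Under $\mathbb P^\star$, this law dominates a multiple of $\mu\otimes\mathrm{Leb}\otimes\nu$ on $\{|z|\le1\}$. By Pinsker's inequality there are points $z_n$ such that
$$1+h^n-f_n(\cdot,z_n)g_n(z_n,\cdot)\to0\quad\text{in }L^1(\mu\otimes\nu).$$
Therefore $\Box\log(1+h^n)\to0$ in measure, and in $L^2$ by boundedness. Averaging over $(x',y')$ shows that the distance $d_n$ from $\log(1+h^n)$ to $\mathcal H^\perp$ tends to $0$. The claim follows from
$$\|h^n\|_2^2\le C\langle h^n,\log(1+h^n)\rangle\le C\|h^n\|_2\,d_n.$$

**Step 2: $h^n\to0$ in $L^\infty$.** For $h=h^n$, (6) gives $|\beta_t|\le CA_t$ and $|\log q(X_s)|\le CA_s$, with $A_t\le C$. Using (8),
$$\mathbb E^{x,y}S^2\le C\,\mathbb E^{x,y}\Big[A_s+\int_0^1A_t\,dt\Big]\le C\tau+C_\tau\|h^n\|_2.$$
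By (5), $|h^{n+1}(x,y)|\le\mathbb E^{x,y}[|S|e^{|S|}]\le C(\mathbb E^{x,y}S^2)^{1/2}$. Let $n\to\infty$ and then $\tau\to0$.

**Step 3: the upper bound.** Suppose that $\|Lh\|_2\le\rho'\|h\|_2$ on a subspace $V$, and let $\rho''>\rho'$. By (9), $\|Lh\|_\infty\le\rho''\|h\|_\infty+C\|h\|_2$. For small $c>0$, the norm $|h|_*=\|h\|_2+c\|h\|_\infty$ therefore satisfies
$$|Lh|_*\le\rho''|h|_*\qquad(h\in V\cap L^\infty).\tag{11}$$
Take $V=\mathcal H$ and $\rho'=\rho$. Proposition 1 and Step 2 give $\limsup_n|h^n|_*^{1/n}\le\rho''$ for every $\rho''>\rho$.

**Step 4: the bound is attained.** We may assume $\rho>0$. Let $P$ be the orthogonal projection onto the top eigenspace, which is finite-dimensional and consists of bounded functions. Apply (11) to $V=\ker P$, with some $\rho''<\rho$.

On the cone $\{|h-Ph|_*\le\|Ph\|_2\}$ we have $\|h\|_\infty\le C\|Ph\|_2$. Near $0$, Proposition 1 then gives
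$$\|PF(h)\|_2=\rho\|Ph\|_2+O(\|Ph\|_2^2),\qquad|F(h)-PF(h)|_*\le\rho''\|Ph\|_2+O(\|Ph\|_2^2).$$
Since $\rho''<\rho<1$, the part of the cone where $\|Ph\|_2$ is small is invariant under $F$. Every nonzero orbit in it satisfies $\|Ph^{n+1}\|_2/\|Ph^n\|_2\to\rho$, and so $\mathrm{KL}(\pi^n|\pi^\star)^{1/n}\to\rho^2$. ∎

## B A Finite Model of the Landscape

We use two standard results.

- **Stability** (Chazal et al., 2016). A persistence module whose maps between distinct levels have finite rank has a barcode. If two such modules are $\delta$-interleaved, their barcodes can be matched so that matched endpoints differ by at most $\delta$ and unmatched bars have length at most $2\delta$. In particular, their $j$-th longest finite lengths differ by at most $2\delta$.
- **Persistent nerve lemma** (Chazal and Oudot, 2008). For a finite family of open convex sets increasing with $\lambda$, the homology of the union is isomorphic to that of the nerve, compatibly with the inclusions.

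### B.1 Discretization

Fix $\eta\in(0,\frac14)$. From now on $\delta$ denotes a quantity $C\sqrt\eta$, where $C$ depends only on $D$ and may change from line to line.

Choose a maximal $\eta$-separated set $\{x_i\}\subset\mathsf X$ and a corresponding Voronoi partition $\{\mathsf X_i\}$. Each cell has positive mass and lies within distance $\eta$ of $x_i$. Let $\mu_i$ be $\mu$ conditioned on $\mathsf X_i$. Define $y_k,\mathsf Y_k,\nu_k$ in the same way, and put $I_{ik}=I(x_i,y_k)$.

Let $\kappa$ be the nearest-point projection onto $[\sqrt\eta,1-\sqrt\eta]\times\mathsf D$. For $x\in\mathsf X_i$,
$$\max\{a_{\kappa\zeta}(x),a_{\kappa\zeta}(x_i)\}\le a_\zeta(x)+\delta.\tag{12}$$
To see this, note that projecting $z$ or raising $t$ decreases $a$. Lowering $t$ to $1-\sqrt\eta$ costs at most $D^2\sqrt\eta$, and moving $x$ by $\eta$ then costs $O(\eta/\sqrt\eta)$. Likewise, if $\zeta=(t,z)$ lies in the range of $\kappa$, then
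$$a_{(t,z')}(x)\le a_\zeta(x_i)+\delta\qquad(x\in\mathsf X_i,\ |z'-z|\le\eta).\tag{13}$$
Both estimates also hold for $b$.

A *rectangle* is a tuple $r=(i,i';k,k')$, with repetitions allowed. Writing $\mathbf e_{ik}$ for the matrix units, its boundary and its level are
$$c_r=\mathbf e_{ik}-\mathbf e_{ik'}-\mathbf e_{i'k}+\mathbf e_{i'k'},\qquad w(r)=\inf_\zeta\max_{x\in\{x_i,x_{i'}\},\,y\in\{y_k,y_{k'}\}}J_\zeta(x,y).$$
By (3), $w(r)$ is at least the largest value of $I$ at a corner. Equality holds if $i=i'$, by taking $\zeta=(t,x_i)$ with $t\to0$, and similarly if $k=k'$.

We view $G_\lambda=\{(i,k):I_{ik}<\lambda\}$ as the edge set of a bipartite graph. Let $\mathcal Z_\lambda$ be the space of matrices supported on $G_\lambda$ with zero row and column sums. Let $\mathcal B_\lambda\subset\mathcal Z_\lambda$ be the span of the $c_r$ with $w(r)<\lambda$.

### B.2 Comparison of homology

**Lemma 9.** *The module $\mathrm H_1(\Omega_\lambda)$ is $\delta$-interleaved with $\mathcal Z_\lambda/\mathcal B_\lambda$. The module $\mathrm H_0(\Omega_\lambda)$ is $\delta$-interleaved with the module spanned by the components of $G_\lambda$, isolated vertices being discarded.*

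Since $\eta$ is arbitrary, the maps of $\mathrm H_p(\Omega_\lambda)$ between distinct levels have finite rank, and its barcode exists.

*Proof.* The sets $O^{x,y}_\lambda=\{\zeta:J_\zeta(x,y)<\lambda\}$ are open and convex, and their union is $\Omega_\lambda$. Let $\bar\Omega_\lambda=\bigcup_{i,k}O^{x_i,y_k}_\lambda\subset\Omega_\lambda$. By (12), $\kappa$ maps $\Omega_\lambda$ into $\bar\Omega_{\lambda+\delta}$. Also, if $\zeta\in O_\lambda^{x,y}$, the segment from $\zeta$ to $\kappa\zeta$ lies in $O^{x,y}_{\lambda+\delta}$. So $\kappa$ and the inclusion interleave the homologies of $\Omega$ and $\bar\Omega$.

It remains to study the nerve $\mathsf N_\lambda$ of the finite cover of $\bar\Omega_\lambda$. Its vertex set is $G_\lambda$. Its simplices are the nonempty subsets of the sets
$$G(\zeta)=\{(i,k):J_\zeta(x_i,y_k)<\lambda\},$$
and we call such a $\zeta$ a witness of the simplex. We need three facts.

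1. Each nonempty row of $G_\lambda$ is a simplex, witnessed by $(t,x_i)$ for small $t$. The same holds for columns.
2. If $(i,k),(i',k')\in G(\zeta)$, then $(i,k')$ or $(i',k)$ is in $G(\zeta)$, as one sees by comparing $a_\zeta(x_i)$ with $a_\zeta(x_{i'})$. So every edge of $\mathsf N_\lambda$ is homologous to a row edge plus a column edge.
3. Let $(i_*,k_*)$ minimize $J_\zeta$ on the net. If $(i,k)\in G(\zeta)$, all corners of $(i,i_*;k,k_*)$ are in $G(\zeta)$. Hence any $c\in\mathcal Z_\lambda$ supported on $G(\zeta)$ satisfies $c=\sum_{i,k}c_{ik}\,c_{(i,i_*;k,k_*)}\in\mathcal B_\lambda$.

Facts 1 and 2 identify the components of $\mathsf N_\lambda$ with those of $G_\lambda$. This settles degree zero.

For degree one, regard $c\in\mathcal Z_\lambda$ as a $0$-chain of $\mathsf N_\lambda$. By fact 1, we can write $c=\partial\omega^{\rm row}=\partial\omega^{\rm col}$, with $1$-chains made of row edges and of column edges respectively. The class
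$$\alpha(c)=[\omega^{\rm row}-\omega^{\rm col}]\in\mathrm H_1(\mathsf N_\lambda)$$
is well defined because simplices are acyclic. The linear map $\alpha$ commutes with the inclusions, and it is onto by fact 2. It vanishes on $\mathcal B_\lambda$, since the corners of a rectangle with $w(r)<\lambda$ span a simplex.

To see that its kernel is exactly $\mathcal B_\lambda$, consider an edge $e$ from $(i,k)$ to $(i',k')$ with witness $\zeta$. Choose a matrix supported on $G(\zeta)$ with zero column sums and with row sums $\mathbf 1_i-\mathbf 1_{i'}$, such as $\mathbf e_{ik_*}-\mathbf e_{i'k_*}$. Let $\chi(e)$ be its class modulo $\mathcal B_\lambda$.

By fact 3, this class does not depend on the matrix chosen. It is locally constant in $\zeta$, because $G(\zeta')\supset G(\zeta)$ for $\zeta'$ near $\zeta$. The witnesses of $e$ form a convex set, so $\chi(e)$ does not depend on $\zeta$ either.

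By fact 3 again, $\chi$ vanishes on boundaries of triangles. It is $0$ on row edges and $-\partial e$ on a column edge $e$. Therefore $\chi(\alpha(c))=c$ modulo $\mathcal B_\lambda$. ∎

## C Proofs for Section 4

We write $A\preceq B$ if $A\le e^{\delta/\varepsilon}B$ for all sufficiently small $\varepsilon$, uniformly in the functions involved. This absorbs constants depending on $\eta$, powers of $\varepsilon$, and the factor $e^{\|I_\varepsilon-I\|_\infty/\varepsilon}$.

### C.1 Diagonalization of the finite model

The families $(\mathcal Z_\lambda)$ and $(\mathcal B_\lambda)$ are two flags in one finite-dimensional space, and both eventually fill it. Two flags have a common adapted basis. So there are matrices $c_1,\dots,c_M$ and numbers $\mathsf b_l\le\mathsf d_l<\infty$ such that
$$\mathcal Z_\lambda=\operatorname{span}\{c_l:\mathsf b_l<\lambda\},\qquad\mathcal B_\lambda=\operatorname{span}\{c_l:\mathsf d_l<\lambda\}.$$
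Order them so that $\bar\ell_l=\mathsf d_l-\mathsf b_l$ is nonincreasing, and set $\bar\ell_l=0$ for $l>M$. By Lemma 9 and stability,
$$|\bar\ell_j-\ell_j^{(1)}|\le\delta.\tag{14}$$

For $h\in L^2(\pi^\star)$, let $\bar h_{ik}=\int h\,d\mu_i\,d\nu_k$ and $\xi_l=\langle\bar h,c_l\rangle$. Define
$$\bar{\mathcal N}(h)=\sum_le^{-\mathsf b_l/\varepsilon}\xi_l^2,\qquad\bar{\mathcal E}(h)=\sum_le^{-\mathsf d_l/\varepsilon}\xi_l^2.$$
With constants independent of $\varepsilon$ and $h$, we have
$$\bar{\mathcal E}(h)\asymp\sum_re^{-w(r)/\varepsilon}\langle\bar h,c_r\rangle^2,\qquad\bar{\mathcal N}(h)\asymp\min_{f,g}\sum_{i,k}e^{-I_{ik}/\varepsilon}(\bar h_{ik}-f_i-g_k)^2.\tag{15}$$

For the first comparison, each $c_l$ is a combination of the $c_r$ with $w(r)\le\mathsf d_l$, and each $c_r$ is a combination of the $c_l$ with $\mathsf d_l\le w(r)$.

For the second, $c_l$ annihilates $(f_i+g_k)$ and is supported on $\{I_{ik}\le\mathsf b_l\}$, which bounds $\bar{\mathcal N}$ from above. Conversely, take a minimum spanning tree of the complete bipartite graph with weights $I_{ik}$, and choose $f,g$ so that $\bar h_{ik}-f_i-g_k$ vanishes on it. At any other edge $(i,k)$, this difference is the pairing of $\bar h$ with the fundamental cycle of the edge. All edges of that cycle have weight at most $I_{ik}$, so it is a combination of the $c_l$ with $\mathsf b_l\le I_{ik}$.

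### C.2 Comparison of quadratic forms

Let $\mathcal N(h)=\min_{f,g}\mathbb E|h-f(X_0)-g(X_1)|^2$. Both $\mathcal N$ and $\mathcal E$ depend only on the projection of $h$ onto $\mathcal H$, and $\mathcal N(h)=\|h\|_2^2$ on $\mathcal H$. A *step function* is a function that is constant on each $\mathsf X_i\times\mathsf Y_k$.

**Lemma 10.** *For all $h\in L^2(\pi^\star)$,*
$$\bar{\mathcal E}(h)\preceq\mathcal E(h),\qquad\bar{\mathcal N}(h)\preceq\mathcal N(h)\preceq\bar{\mathcal N}(h)+\mathcal E(h).$$
*For step functions we also have $\mathcal E(h)\preceq\bar{\mathcal E}(h)$.*

*Proof.* **Lower bound on $\mathcal E$.** We first show that, for every rectangle $r=(i,i';k,k')$,
$$e^{-w(r)/\varepsilon}\int|\Box h|^2\,d\mu_i\,d\mu_{i'}\,d\nu_k\,d\nu_{k'}\preceq\mathcal E(h).\tag{16}$$
Take a point attaining $w(r)$ up to $\eta$, and let $(t,z)$ be its image under $\kappa$. With respect to $\mu\otimes\mathrm{Leb}\otimes\nu$, the triple $(X_0,X_t,X_1)$ has density
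$$(2\pi\varepsilon t(1-t))^{-d/2}\exp\big\{-\big(J_{(t,z')}+I_\varepsilon-I\big)(x,y)/\varepsilon\big\}$$
at $(x,z',y)$. By (12) and (13), this is $\succeq e^{-w(r)/\varepsilon}$ when $|z'-z|\le\eta$ and $(x,y)$ lies in one of the four cells of $r$.

For any $f,g$ and any fixed $z'$, the quantity $\Box h$ is a signed sum of four values of $h(x,y)-f(x,z')-g(z',y)$. Square, integrate over the cells and over $|z'-z|\le\eta$, and minimize in $f,g$. This proves (16). Jensen's inequality and (15) then give $\bar{\mathcal E}\preceq\mathcal E$.

**Bounds on $\mathcal N$.** On each cell, $\pi^\star$ is comparable in the sense of $\preceq$ to $e^{-I_{ik}/\varepsilon}\mu_i\otimes\nu_k$. So $\bar{\mathcal N}\preceq\mathcal N$ by Jensen's inequality and (15).

For the upper bound, decompose $h$ on each cell as
$$h=\bar h_{ik}+p_{ik}(x)+q_{ik}(y)+o_{ik}(x,y),$$
where the last three terms are centered in each of their variables under $\mu_i\otimes\nu_k$. Let $k(i)$ minimize $I_{ik}$ in row $i$, and let $i(k)$ minimize it in column $k$. With $f_i,g_k$ optimal in (15), subtract from $h$ the function equal to $f_i+p_{ik(i)}(x)$ on $\mathsf X_i$ and the function equal to $g_k+q_{i(k)k}(y)$ on $\mathsf Y_k$. The remainder on the cell is
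$$(\bar h_{ik}-f_i-g_k)+(p_{ik}-p_{ik(i)})+(q_{ik}-q_{i(k)k})+o_{ik}.$$
The last three terms are partial averages of $\Box h$ over the rectangles
$$(i,i;k,k(i)),\qquad(i,i(k);k,k),\qquad(i,i;k,k),$$
respectively. Each of these has level $I_{ik}$. Jensen's inequality, (15) and (16) now give $\mathcal N\preceq\bar{\mathcal N}+\mathcal E$.

**Upper bound on $\mathcal E$.** Let $h$ be a step function, fix $t$, and put $\zeta=(t,X_t)$. Let $(i,k)$ index the cell containing $(X_0,X_1)$. Let $(i_*,k_*)$ minimize $J_{\kappa\zeta}$ on the net, with ties broken in a fixed order, and set $r=(i,i_*;k,k_*)$.

The random variable $\langle\bar h,c_r\rangle$ has the form $h-f(X_0,X_t)-g(X_t,X_1)$. Moreover, by (12),
$$w(r)\le J_{\kappa\zeta}(x_i,y_k)\le J_\zeta(X_0,X_1)+\delta.$$
Consequently
$$\mathcal E_t(h)\le\sum_{r'}\langle\bar h,c_{r'}\rangle^2\ \mathbb P^\star\big(J_\zeta(X_0,X_1)\ge w(r')-\delta\big).$$
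By (3), $J_\zeta(X_0,X_1)=I(X_0,X_1)+\varepsilon|Z|^2/2$, with $Z$ standard Gaussian and independent of the endpoints. Since $I\ge0$, for $\varepsilon<1$ we have
$$\mathbb E\exp\{(1-\varepsilon)J_\zeta(X_0,X_1)/\varepsilon\}\le\varepsilon^{-d/2}e^{\|I-I_\varepsilon\|_\infty/\varepsilon}.$$
By Markov's inequality, each probability above is $\preceq e^{-w(r')/\varepsilon}$, uniformly in $t$. We conclude with (15). ∎

### C.3 Proof of Theorem 5

**IMF.** By Proposition 3, up to a factor $1+4D^2/\varepsilon$, the gap $\gamma_j^{\rm IMF}$ is the $j$-th min–max value of $\mathcal E/\mathcal N$ on $\mathcal H$.

If $j\le M$, choose a $j$-dimensional space of step functions on which $\xi_1,\dots,\xi_j$ are coordinates and the other $\xi_l$ vanish. Its projection onto $\mathcal H$ has dimension $j$. On it, Lemma 10 gives
$$\mathcal E\preceq\bar{\mathcal E}\le e^{-\bar\ell_j/\varepsilon}\bar{\mathcal N}\preceq e^{-\bar\ell_j/\varepsilon}\mathcal N.$$
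Hence $\gamma_j^{\rm IMF}\preceq e^{-\bar\ell_j/\varepsilon}$. For $j>M$ this bound is trivial.

Conversely, the conditions $\xi_l=0$ for $l\le\min(j-1,M)$ define a subspace of $\mathcal H$ of codimension at most $j-1$. On it,
$$\mathcal N\preceq\bar{\mathcal N}+\mathcal E\le e^{\bar\ell_j/\varepsilon}\bar{\mathcal E}+\mathcal E\preceq e^{\bar\ell_j/\varepsilon}\mathcal E.$$
Hence $\gamma_j^{\rm IMF}\succeq e^{-\bar\ell_j/\varepsilon}$. By (14), every limit point of $-\varepsilon\log\gamma_j^{\rm IMF}$ is within $\delta$ of $\ell_j^{(1)}$. Let $\eta\to0$.

**IPF.** By (1), there is $\delta_0\le\delta$ such that $G_\lambda$ has no isolated vertex for $\lambda>\delta_0$. Set
$$\lambda_j=\inf\{\lambda>\delta_0:\ G_\lambda\text{ has at most }j\text{ components}\}.$$
All degree-zero bars of the finite model are born in $[0,\delta_0]$, and exactly one is infinite. Lemma 9 and stability therefore give $|\lambda_j-\ell_j^{(0)}|\le\delta$.

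If $\lambda_j>\delta_0$, then $G_{\lambda_j}$ has at least $j+1$ components. Let $f$ and $g$ take one common value on the cells of each component. The centered $f$ of this kind form a space of dimension at least $j$, and they satisfy
$$\mathbb E|f(X_0)-g(X_1)|^2\preceq e^{-\lambda_j/\varepsilon}\|f\|_2^2.$$
By (2), $\gamma_j^{\rm IPF}\preceq e^{-\lambda_j/\varepsilon}$. This bound is trivial if $\lambda_j=\delta_0$.

Conversely, $G_{\lambda_j+\eta}$ has at most $j$ components. For any $f,g$, with cell averages $\bar f_i,\bar g_k$, each of its edges satisfies
$$\operatorname{Var}_{\mu_i}f+(\bar f_i-\bar g_k)^2\le\int|f(x)-g(y)|^2d\mu_i\,d\nu_k\preceq e^{\lambda_j/\varepsilon}\,\mathbb E|f(X_0)-g(X_1)|^2.$$
Pick one row in each component and require $\bar f$ to be equal on these rows. This imposes at most $j-1$ linear conditions. Summing along paths in the components then gives
$$\operatorname{Var}_\mu f\preceq e^{\lambda_j/\varepsilon}\,\mathbb E|f(X_0)-g(X_1)|^2.$$
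Hence $\gamma_j^{\rm IPF}\succeq e^{-\lambda_j/\varepsilon}$. Let $\eta\to0$. ∎

### C.4 Proof of Corollary 6

By symmetry $\varphi_\varepsilon=\psi_\varepsilon$, so $\varphi=\psi$. The inequality $I(x,x)\ge0$ gives $\varphi\le0$. Then (1) gives $\varphi(x)=\min_y\{\frac12|x-y|^2-\varphi(y)\}\ge0$. Thus every subsequential limit is $\varphi=\psi=0$, and
$$\Lambda(t,z)=\frac{\operatorname{dist}(z,\mathsf X)^2}{2t(1-t)}.$$
Moving $t$ to $\frac12$ is a deformation retraction of $\Omega_\lambda$ onto $\{\frac12\}\times\{z:2\operatorname{dist}(z,\mathsf X)^2<\lambda\}$, simultaneously for all $\lambda$. Apply Theorem 5. ∎

### C.5 Proof of Corollary 7

By time reversal of the landscape, we may assume that $\mathsf X$ is convex. By (1), $|x|^2/2-\varphi(x)$ is a maximum of affine functions. Since $t<1$, the function $a_\zeta$ is therefore strictly convex on $\mathsf X$. Its unique minimizer $x_\zeta$ depends continuously on $\zeta$.

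Let $\zeta\in\Omega_\lambda$, and let $y$ minimize $b_\zeta$. For $0<t_0\le\frac12$, (3) gives
$$J_{(t_0,x_\zeta)}(x_\zeta,y)\le I(x_\zeta,y)+D^2t_0<\lambda+D^2t_0.$$
By convexity, the segment from $\zeta$ to $(t_0,x_\zeta)$ lies in $\Omega_{\lambda+D^2t_0}$. By (1), this set also contains the convex set $\{t_0\}\times\mathsf X$. So the inclusion $\Omega_\lambda\to\Omega_{\lambda+D^2t_0}$ is null-homotopic. As $t_0$ is arbitrary, there is no finite bar of positive length. ∎

### C.6 Proof of Corollary 8

Order both nets increasingly. Subtract from $(I_{ik})$ its row minima and then its column minima. By (1), this changes the potentials on the nets, and hence all levels, by at most $\delta$. The new matrix is nonnegative and has a zero in every row and column. By Lemma 9 and stability, it suffices to prove that $\mathcal Z_\lambda=\mathcal B_\lambda$ for the new levels.

We use the identity
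$$I_{ik}+I_{i'k'}-I_{i'k}-I_{ik'}=(x_{i'}-x_i)(y_k-y_{k'}).\tag{17}$$
It shows that the zeros form a monotone chain from the first entry to the last, with steps $(1,0)$, $(0,1)$ or $(1,1)$. Complete each diagonal step by adding whichever of its two corners has the smaller entry. The resulting staircase is a spanning tree of the bipartite graph.

Let $(i,k)$ lie to the right of the staircase in row $i$. The other side is symmetric. Put $i'=i+1$, $k'=k-1$ and $\Delta=(x_{i'}-x_i)(y_k-y_{k'})$. We claim that
$$I_{ik}-I_{i'k}\ge\Delta/2,\qquad I_{ik}-I_{ik'}\ge\Delta/2.\tag{18}$$
There are two cases.

- Suppose $(i',k')$ is the corner added between the zeros $(i,k')$ and $(i',k)$. Then $I_{ik}+I_{i'k'}=\Delta$ and $I_{ik}\ge I_{i'k'}$, which gives (18).
- Otherwise, row $i'$ has a zero in a column at most $k'$, and column $k'$ has a zero in a row at least $i'$. Applying (17) with these zeros shows that both differences are at least $\Delta$.

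Now take $\zeta=(t,(1-t)x_i+ty_k)$, with $t/(1-t)=(x_{i'}-x_i)/(y_k-y_{k'})$. By (3) and (18),
$$a_\zeta(x_{i'})-a_\zeta(x_i)=\Delta/2-(I_{ik}-I_{i'k})\le0,$$
and similarly $b_\zeta(y_{k'})\le b_\zeta(y_k)$. Hence the rectangle $r=(i,i';k,k')$ has level $w(r)=J_\zeta(x_i,y_k)=I_{ik}$.

Given $c\in\mathcal Z_\lambda$, use these rectangles to eliminate its entries to the right of the staircase, in decreasing order of $k-i$. Each rectangle used has level below $\lambda$. Its other three corners lie in $G_\lambda$, have smaller $k-i$, and lie on the staircase or to its right. Do the same on the other side. What remains is a cycle supported on a tree, which is zero. Thus $c\in\mathcal B_\lambda$. ∎
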